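\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\LSH}{\textsf{LSH}}
\newcommand{\ANN}{\textsf{ANN}}
\newcommand{\FANN}{\textsf{FANN}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\dist}{\mathrm{d}}
\newcommand{\KL}[2]{D\bigl(#1\,\|\,#2\bigr)}
\newcommand{\tO}{\widetilde{O}}

\title{Near Neighbor: Fair No Matter Who Else Shows Up?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how far fair near neighbor search extends beyond locality
sensitive hashing (\LSH). Har-Peled and Mahabadi showed that, at
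essentially the cost of an \LSH{} query, one can sample almost uniformly
from a set sandwiched between the $r$-neighborhood and the
$cr$-neighborhood of the query. Their set is \emph{oblivious}: whether a
point belongs to it does not depend on the other data points.

We prove that this guarantee does not extend to all metrics that have
fast approximate near neighbor search. In $\ell_\infty^d$, with
quasi-polynomial space, fair sampling from a data-dependent set takes
$O(d\log n)$ time already for $c=3$. For an oblivious set, every constant
$c$, and $(\log n)^{\omega(1)}\le d\le n^{o(1)}$, the optimal query cost
of a decision tree of quasi-polynomial size is
\[
   n^{1/(\lfloor\log_3c\rfloor+1)\pm o(1)}.
\]
If the query is promised to have an $r$-near neighbor, the optimal
exponent is $1/\lfloor(c+1)/2\rfloor$. We also get an unconditional
separation in the cell-probe model, with cells that hold a point:
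$O(\log n)$ probes against $n^{\Omega(1)}$. The lower bounds hold for
every choice of the oblivious neighborhood, and for weighted sampling as
well.
\end{abstract}

\section{Introduction}

When a query has many acceptable answers, the data-structure decides which
of them is seen. If the answers are people, such as candidates whose
profiles are close to a job description, then this decision should not
favor some of them by an accident of implementation. This is the
motivation for the \emph{fair near neighbor} problem, introduced by
Har-Peled and Mahabadi \cite{HM19} and by Aum\"uller, Pagh and Silvestri
\cite{APS20}. One preprocesses a set $P$ of $n$ points in a metric space.
For a query $q$, one has to return a uniformly random point of $N(q,r)$,
the set of points of $P$ within distance $r$ of $q$.

This is at least as hard as exact near neighbor search, so \cite{HM19}
also consider a relaxation, where the sample is almost uniform on some set
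$S$ with $N(q,r)\subseteq S\subseteq N(q,cr)$. They solve it within the
space and time, up to logarithmic factors, that \LSH{} \cite{IM98} needs
for the $c$-approximate near neighbor (\ANN) problem. See \cite{AHMPS22}
for a combined treatment, and \cite{AHKO26} for an application to adaptive
queries.

Thus fairness is essentially free wherever \LSH{} is available. However,
some metrics have fast \ANN{} data-structures that are not based on \LSH.
The classical example is $\ell_\infty^d$, for which Indyk \cite{Ind01}
obtained approximation $O(\log\log d)$ with polynomial space, and
approximation $3$ with space $n^{O(\log d)}$, both with query time
$\tO(d)$. Can the result of \cite{HM19} be improved, so that it assumes
only a fast \ANN{} data-structure?

\paragraph{Who chooses the neighborhood.}
The relaxation lets the data-structure decide which points at distance
between $r$ and $cr$ get a chance. In \cite[Lemma~4.3]{HM19}, such a point
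$p$ is in $S$ exactly when it shares a bucket with $q$. This depends on
$p$, $q$ and the random hash functions, and on nothing else. We call such
a neighborhood \emph{oblivious}. The exact neighborhood is oblivious too.
The definition in \cite{HM19} does not demand this property, but it is a
valuable part of what their data-structure delivers:
\begin{enumerate}[label=(\Roman*),itemsep=0pt]
\item The eligibility of an individual is decided by their own record and
by a lottery. This is the analogue of the independence of irrelevant
alternatives in choice theory \cite{Luc59}.
\item Nobody can push a rival out of $S$ by inserting other records.
\item Samples from two data sets, taken with the same hash functions, come
from the same region of space. Statistics computed from them can therefore
be compared.
\end{enumerate}

\subsection{Results}

We show that this guarantee cannot be had at the cost of \ANN, and we
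determine its price in $\ell_\infty^d$. There, Indyk's data-structure
readily gives a fair sampler that is \emph{not} oblivious, with $c=3$ and
query time $O(d\log n)$ (Lemma~\ref{lem:median}). For oblivious samplers,
and any constant $c\geq1$, we prove the following.
\begin{enumerate}[label=(\Roman*)]
\item \textbf{The optimal exponent.}
Let $k=\lfloor\log_3c\rfloor+1$. A decision tree must have size
$\exp(\Omega(d^{1/k}/\log^2n))$, or read $\Omega(n^{1/k})$ bits per query.
Conversely, space $n^{O(\log d)}$ and query time $\tO(dn^{1/k})$ suffice.
So the exponent is $1/2$ for $3\le c<9$, it is $1/3$ for $9\le c<27$, and
so on. See Theorems~\ref{thm:lower} and~\ref{thm:upper}.

\item \textbf{Queries with a near neighbor.}
One might ask for fairness only when $N(q,r)\ne\emptyset$. The optimal
exponent is then $1/\lfloor(c+1)/2\rfloor$, and the lower bound holds for
trees of size up to $\exp(d/\log^{O(1)}n)$. This is the second case of the
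same two theorems.

\item \textbf{Arbitrary data-structures.}
Let $d\le n^{1/(c+1)}$, and let a memory cell be large enough to hold a
point. With quasi-polynomial space, a query needs $d/\log^{O(1)}n$ cell
probes. Without obliviousness, $O(\log n)$ probes suffice for $c\ge3$. See
Corollary~\ref{cor:cell}.

\item \textbf{Arbitrary metrics.}
A polynomial overhead is always enough. Any $c_0$-\ANN{} data-structure
yields an oblivious fair one with approximation $c_0^{k-1}$, whose queries
are slower by a factor of $\tO(n^{1/k})$. See Lemma~\ref{lem:general}.
\end{enumerate}
The lower bounds allow any weights on the points at distance between $r$
and $cr$, as long as the weights are oblivious. Weighted sampling was
suggested as a direction in \cite{APS20,AHMPS22}.

\medskip\noindent\textbf{Earlier lower bounds.}
For $c<3$, \ANN{} in $\ell_\infty$ is as hard as partial match
\cite{Ind01}, so the case $k=1$ is essentially known \cite{Pat11}; see
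also \cite{KS20}. For larger $c$, Andoni, Croitoru and P\u{a}tra\c{s}cu
\cite{ACP08} proved that Indyk's trade-off is optimal for decision trees;
see also \cite{BK18}. These are bounds for \ANN{} itself. For $c\ge3$ they
therefore cannot go beyond size $n^{O(\log d)}$, while ours are
exponential in $d^{\Omega(1)}$. Afshani and Phillips \cite{AP19} proved a
lower bound for weighted sampling from exact ranges in three dimensions.
We know of no earlier separation between \ANN{} and a form of fair
sampling from approximate neighborhoods.

\subsection{Lower bound: Finding a hard spot in an unknown neighborhood}

The difficulty is that the data-structure chooses the problem it solves.
Its neighborhood is an arbitrary random relation between queries and
points, and it need not be monotone, symmetric, or a function of the
distance.

We probe this relation with $k+1$ distributions of offsets from the query,
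of lengths $1,3,\ldots,3^k$ (here $r=1$). The first offset is eligible and
the last is not. Hence, at some step, the probability of being eligible
drops by a factor of $n^{1/k}$. The distributions are designed so that
every two consecutive ones are the two outcomes of a gadget for set
intersection. A fair sample then reveals the intersection. The gadget
comes from the reductions of \cite{Ind01,Pat11}, and walking along a path
of distances is reminiscent of the communication bound for $\ell_\infty$
in \cite{BJKS04}.

There is an obstacle. At the step where the drop occurs, even the larger
probability may be polynomially small. Each set element must then be
represented by a large cloud of points, and the eligibility of these points
could be perfectly correlated. The player who builds the data set cannot
draw independent offsets, since he does not know the query. We resolve
this by hiding the gadget in an $O(1/\log n)$ fraction of the coordinates.
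In the other coordinates he does know the query, and there he draws fresh
noise that looks like the gadget. An entropy argument shows that no
relation can tell the difference.

\subsection{Paper organization}

Section~\ref{sec:prelim} has the definitions and the non-oblivious sampler.
Section~\ref{sec:tools} proves two probabilistic lemmas, which
Section~\ref{sec:lower} uses for the lower bounds. The matching
data-structures are in Section~\ref{sec:upper}.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Oblivious neighborhoods.}
Let $(\mathcal M,\dist)$ be a metric space. Let $\ball(q,t)$ be the closed
ball of radius $t$ around $q$, and let $N(q,t)=P\cap\ball(q,t)$. We scale
distances so that $r=1$. A data-structure uses a random \emph{seed}
$\omega$, which is drawn independently of the input and includes all the
randomness of the preprocessing. Each query also uses fresh \emph{coins}.

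\begin{definition}[Oblivious \FANN]\label{def:obl}
Fix $n$ and $c\ge1$. A data-structure is an \emph{oblivious fair \ANN{}}
(\FANN) data-structure if its seed determines a function
$w:\mathcal M\times\mathcal M\to[0,1]$ with the following properties.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item If $\dist(q,p)\le1$, then $\Prob_\omega[w(q,p)=1]\ge1-1/n$.
\item If $\dist(q,p)>c$, then $w(q,p)=0$.
\item For every set $P$ of at most $n$ points and every query $q$, the
following holds with probability at least $1-1/n$ over the seed. If
$W=\sum_{p\in P}w(q,p)$ is positive, then each $p\in P$ is reported with
probability at least $w(q,p)/(2W)$ over the coins.
\end{enumerate}
In the \emph{promise version}, (iii) is required only if
$N(q,1)\ne\emptyset$.
\end{definition}

The sampler of \cite[Lemma~4.3]{HM19} satisfies this definition, with
$w(q,p)=1$ if $p$ is within distance $c$ of $q$ and collides with it, and
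$w(q,p)=0$ otherwise. Only $w$ is oblivious. The data-structure itself may
depend on $P$ in any way.

\medskip\noindent\textbf{Cost and branching.}
The memory is an array of cells of a fixed size. The query algorithm knows
$q$, the seed and the coins. It probes cells adaptively, and reports the
index of a point of $P$, or reports nothing. Computation is free. The
\emph{cost} is at most $b$ if every query reads at most $b$ bits. The
\emph{branching} is at most $a$ if, for every fixed $P$, seed and coins,
at most $2^a$ sequences of addresses occur as $q$ varies.

This covers the two usual models. A (randomized) decision tree with
$\mathcal S$ nodes has branching $\log_2\mathcal S$, and its cost is the
total length of the descriptions of the nodes on a path. A cell-probe
data-structure with $\mathcal S$ cells and $t$ probes has branching
$O(t\log\mathcal S)$.

\medskip\noindent\textbf{Two ladders.}
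All our bounds for $\ell_\infty$ use radii
$1=m_0<\cdots<m_{k-1}\le c<m_k$. There are two cases:
\begin{align*}
 \text{(A) the general version:}&\qquad m_i=3^i,
     & k&=\lfloor\log_3c\rfloor+1;\\
 \text{(B) the promise version:}&\qquad m_i=2i+1,
     & k&=\lfloor(c+1)/2\rfloor.
\end{align*}

\noindent\textbf{Sampling without obliviousness.}
The following is a variant of Indyk's $3$-approximation \cite{Ind01}.
Throughout, $d\ge2$.

\begin{lemma}\label{lem:median}
Let $P\subseteq\ell_\infty^d$ have at most $n$ points, and let $t>0$.
There is a tree with $n^{O(\log d)}$ nodes, such that a search for $q$
visits $O(\log n)$ nodes and takes $O(d\log n)$ time. The search either
certifies that $N(q,t)=\emptyset$, or stops at a node storing a
\emph{pivot} $z$ with $\|q-z\|_\infty\le t$.

Consequently, with space $n^{O(\log d)}$ and in the same time, one can
locate an array holding a set $S$ with
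$N(q,t)\subseteq S\subseteq N(q,3t)$, and sample from it uniformly.
\end{lemma}
\begin{proof}
Each node has a subset $X$ of $P$, and the root has $P$. If $X$ is empty,
the node is a leaf. Otherwise its pivot $z$ is the coordinate-wise median
of $X$, and its $2d$ children have the sets $\{p\in X:p_j>z_j\}$ and
$\{p\in X:p_j<z_j\}$. Each has size at most $|X|/2$, so the depth is at
most $1+\log_2n$.

The search keeps the invariant $N(q,t)\subseteq X$. It stops if
$\|q-z\|_\infty\le t$. Otherwise $q_j>z_j+t$ or $q_j<z_j-t$ for some $j$,
and it moves to the corresponding child. For the second claim, store
$S=P\cap\ball(z,2t)$ with each pivot, and $S=\emptyset$ at the leaves.
\end{proof}

This set is not oblivious, even for points on a line. For $q=0$ and $t=1$,
the point $3$ is in $S$ when $P=\{0,1,3\}$. It is dropped once the distant
points $-10$ and $-20$ are inserted.

\medskip\noindent\textbf{Information.}
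We write $\KL{\mu}{\nu}$ for relative entropy and $I(\cdot\,;\cdot)$ for
mutual information, both in nats. We use the chain rule, convexity, data
processing, and Pinsker's inequality. We also use that
$\sum_jI(X_j;Z)\le I(X_1,X_2,\ldots;Z)$ for independent $X_j$, and that
\begin{equation}\label{eq:ber}
 \KL{\mathrm{Ber}(\beta\rho)}{\mathrm{Ber}(\rho)}\ge\rho\,(1-\beta)_+^2/2,
\end{equation}
where $t_+=\max(t,0)$.

\section{Tools: Planting an element and freezing coordinates}
\label{sec:tools}

\subsection{Planting an element}

\textbf{The problem.}
Alice has a uniformly random vector $x\in[A]^B$. Independently, Bob has a
set $Y\subseteq[B]\times[A]$, which contains each pair independently with
probability $\rho$. A pair $(u,y)$ is \emph{matched} if $x_u=y$. Let
$Y^+=Y\cup\{(u^*,x_{u^*})\}$, where $u^*\in[B]$ is uniformly random. The
players try to tell $Y^+$ from $Y$.

This is a form of lopsided set disjointness \cite{MNSW98,AIP06,Pat11}. We
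include a proof of the version we need, which allows a small advantage.

\begin{lemma}\label{lem:plant}
Let $\Pi(x,Y)$ be the transcript of a deterministic protocol. Assume that
it takes at most $2^a$ values for every fixed $Y$, and at most $2^b$ values
for every fixed $x$. Then the total variation distance between $\Pi(x,Y)$
and $\Pi(x,Y^+)$ is at most $\sqrt{a/B}+\sqrt{2b/K}$, where $K=\rho AB$.
\end{lemma}
\begin{proof}
All probabilities refer to the input $(x,Y)$. As $x$ and $Y$ are
independent, $I(x;\Pi)\le I(x;\Pi\mid Y)\le a$, and similarly
$I(Y;\Pi)\le b$. For a pair $e=(u,y)$, let
\[
 \alpha_e=A\cdot\Prob[x_u=y\mid\Pi]
 \qquad\text{and}\qquad
 \beta_e=\Prob[e\in Y\mid\Pi]/\rho .
\]
The likelihood ratio of $(x,Y^+)$ with respect to $(x,Y)$ is
$\frac1{\rho B}\sum_u\mathbf 1[(u,x_u)\in Y]$. The inputs with a given
transcript form a rectangle, so $x$ and $Y$ remain independent given
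$\Pi$. The likelihood ratio of the transcripts is therefore
$\operatorname{avg}_e\alpha_e\beta_e$, and their total variation distance
is
\[
 \Ex\bigl(1-\operatorname{avg}_e\alpha_e\beta_e\bigr)_+
 \le\Ex\operatorname{avg}_e(1-\alpha_e)_+
   +\Ex\operatorname{avg}_e(1-\beta_e)_+ .
\]
The first term is the average, over $u$ and $\Pi$, of the total variation
distance between the law of $x_u$ given $\Pi$ and the uniform law. By the
inequalities of Pinsker and Jensen, it is at most
$(\operatorname{avg}_uI(x_u;\Pi))^{1/2}\le\sqrt{a/B}$. By \eqref{eq:ber}
and Jensen's inequality, the second term is at most
$\bigl(\frac2\rho\operatorname{avg}_eI(\mathbf 1[e\in Y];\Pi)\bigr)^{1/2}
\le\sqrt{2b/K}$.
\end{proof}

\subsection{Freezing a few coordinates}

Fixing a few random coordinates rarely halves the mean of a bounded
function, even if this mean is polynomially small. The proof is the
standard argument behind Shearer's inequality.

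\begin{lemma}\label{lem:freeze}
Let $\nu$ be a distribution with finite support. Let $v\sim\nu^d$ and
$J\subseteq[d]$ be random, such that the pairs $(v_j,\mathbf 1[j\in J])$
are independent and $\Prob[j\in J\mid v_j]\le\gamma\le1$. Let $f$ take
values in $[0,1]$, with $\varphi=\Ex f(v)>0$. Then
\[
 \Prob\bigl[\,\Ex[f(v)\mid J,v_J]<\varphi/2\,\bigr]
 \le7\gamma\ln(1/\varphi).
\]
\end{lemma}
\begin{proof}
Let $\mu$ have density $f/\varphi$ with respect to $\nu^d$. Let
$D_j=\Ex_\mu\KL{\mu(v_j\mid v_1,\ldots,v_{j-1})}{\nu}$, so that
$\sum_jD_j=\KL{\mu}{\nu^d}\le\ln(1/\varphi)$. For a fixed $T\subseteq[d]$,
the chain rule and convexity show that the marginal $\mu_T$ satisfies
$\KL{\mu_T}{\nu^T}\le\sum_{j\in T}D_j$. Now let $T$ contain each
coordinate with probability $\gamma$, independently of everything else.
The relative entropy between the laws of $(T,v_T)$ under $\mu$ and under
$\nu^d$ is then at most $\gamma\ln(1/\varphi)$.

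One can generate $(J,v_J)$ from $(T,v_T)$, by keeping each $j\in T$ with
probability $\Prob[j\in J\mid v_j]/\gamma$. Apply this map under both
$\mu$ and $\nu^d$. The likelihood ratio of the outputs is
$R=\Ex[f(v)\mid J,v_J]/\varphi$, and data processing gives
\[
 \Ex[R\ln R-R+1]\le\gamma\ln(1/\varphi).
\]
The expression in brackets is non-negative, and it exceeds
$(1-\ln2)/2>1/7$ when $R<1/2$. The claim follows by Markov's inequality.
\end{proof}

\section{In search of a hard instance}\label{sec:lower}

Fix an oblivious \FANN{} data-structure for $\ell_\infty^d$, where
$d\le n$. We treat cases (A) and (B) together. Set
\[
 \Lambda=n^{1/k},\qquad
 \tau_i=\tfrac12\Lambda^{-i},\qquad
 \gamma=\frac1{70\ln2n}.
\]
Let $\pi_0=1$, and define $B$ and $\pi_1,\ldots,\pi_k$ by
\begin{align*}
 \text{(A)}\qquad
 B&=\Bigl\lfloor\frac\gamma2\Bigl(\frac d{\ln2n}\Bigr)^{1/k}\Bigr\rfloor,
 &\pi_i&=\Bigl(\frac\gamma{2B}\Bigr)^i;\\
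 \text{(B)}\qquad
 B&=\Bigl\lfloor\Bigl(\frac\gamma2\Bigr)^k\frac d{\ln2n}\Bigr\rfloor,
 &\pi_i&=\frac1B\Bigl(\frac\gamma2\Bigr)^i.
\end{align*}
We assume that $\Lambda\ge4000$ and $B\ge1$, as otherwise
Theorem~\ref{thm:lower} below is trivial. In both cases we then have
\begin{equation}\label{eq:params}
 \pi_{i+1}\le\pi_i/2,\qquad d\pi_k\ge\ln2n,\qquad
 d\ge140\ln^22n,\qquad n\ge20k.
\end{equation}

\subsection{A step where the weight drops}

Let $U_m$ be the uniform distribution on $\{-m,m\}$. Define
\begin{equation}\label{eq:nu}
 \nu_0=U_1,\qquad
 \nu_{i+1}=\nu_i+\pi_{i+1}\bigl(U_{m_{i+1}}-U_{m_i}\bigr).
\end{equation}
Thus $\nu_i$ has mass $\pi_i$ on $\{\pm m_i\}$, and mass
$\pi_j-\pi_{j+1}$ on $\{\pm m_j\}$ for each $j<i$. For a seed $\omega$ and
a query $q$, let
\[
 \varphi_i(\omega,q)=\Ex_{v\sim\nu_i^d}\,w(q,q+v).
\]
An index $i\in\{0,\ldots,k-1\}$ is \emph{critical} for $(\omega,q)$ if
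$\varphi_i\ge\tau_i$ and $\varphi_{i+1}\le\tau_{i+1}$. Let
$\Gamma=[L]^d$, where $L=\lceil20kdc\rceil$.

\begin{lemma}\label{lem:critical}
Some index $i$ is critical with probability at least $0.9/k$, over the
seed and an independent uniformly random $q\in\Gamma$.
\end{lemma}
\begin{proof}
A vector drawn from $\nu_0^d$ has norm $1$, so $\Ex[1-\varphi_0]\le1/n$.
Hence $\varphi_0\ge1/2=\tau_0$ with probability at least $1-2/n\ge0.9$. A
vector with a coordinate $\pm m_k$ has norm larger than $c$, so we always
have $\varphi_k\le(1-\pi_k)^d\le1/(2n)=\tau_k$. If $\varphi_0\ge\tau_0$,
then the smallest $i$ with $\varphi_{i+1}\le\tau_{i+1}$ is critical. There
are $k$ possible indices.
\end{proof}

From now on this index $i$ is fixed.

\subsection{The reduction}

\textbf{The noise.}
Let
\[
 s=\frac{m_{i+1}-m_i}2,\qquad
 \theta=2B\pi_{i+1},\qquad
 \kappa=\Bigl(1-\frac1B\Bigr)U_s+\frac1BU_{m_i}.
\]
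We claim that
\begin{equation}\label{eq:hide}
 \theta\kappa\le\gamma\nu_i\quad\text{pointwise.}
\end{equation}
In case (A), and in case (B) with $i=0$, we have $s=m_i$ and
$\theta=\gamma\pi_i$. So $\theta\kappa=\gamma\pi_iU_{m_i}$, and the claim
holds. In case (B) with $i\ge1$, we have $s=1$, $\theta/B=\gamma\pi_i$ and
$\theta\le\gamma/2\le\gamma(\pi_0-\pi_1)$, and the claim holds again. In
particular $\theta\le\gamma$, and
\[
 \lambda=\frac{\nu_i-\theta\kappa}{1-\theta}
\]
is a probability distribution. It is symmetric and has no mass at $0$.

\medskip\noindent\textbf{Public randomness.}
We use the problem of Lemma~\ref{lem:plant}, with $B$ as above and
\[
 K=\Lambda/1000,\qquad A=\lceil48kK\rceil,\qquad\rho=K/(AB).
\]
Let $M=\lceil80/\tau_i\rceil$, and note that $M\le161n/\Lambda$. The
players share the following independent random objects:
\begin{itemize}[itemsep=0pt]
\item the seed and the coins of the data-structure;
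\item a uniformly random \emph{center} $z\in\Gamma$;
\item for each coordinate $j$, a \emph{type} $t_j$, which is $0$ with
probability $1-\theta$, and equals each $u\in[B]$ with probability
$\theta/B$;
\item for each coordinate $j$, a uniformly random function
$\sigma_j:[A]\to\{-1,1\}$;
\item for each pair $e\in[B]\times[A]$ and each $g\in[M]$, a vector
$\eta^{e,g}\sim\lambda^d$.
\end{itemize}

\noindent\textbf{The query and the points.}
Alice's query is $q=z+\xi$, where $\xi_j=0$ if $t_j=0$, and
$\xi_j=s\,\sigma_j(x_{t_j})$ otherwise. The \emph{cloud} of a pair
$e=(u,y)$ consists of the $M$ points $p^{e,1},\ldots,p^{e,M}$, where
\[
 p^{e,g}_j=z_j+
 \begin{cases}
  \eta^{e,g}_j&t_j=0,\\
  (s+m_i)\,\sigma_j(y)&t_j=u,\\
  0&\text{otherwise.}
 \end{cases}
\]
Bob's data set $P$ consists of $z$ and the clouds of the pairs in his set.
It is \emph{valid} if these points are distinct and there are at most $n$
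of them. If it is not valid, he uses $\{z\}$ instead. In case (B) we have
$\|q-z\|_\infty\le s=1$, so the promise holds.

\medskip\noindent\textbf{The protocol.}
Bob builds the data-structure for $P$, and Alice runs the query. She sends
addresses, and he sends the contents of the cells. She then sends the
reported index, and Bob replies with the pair whose cloud contains that
point, if there is one. Finally, Alice announces \emph{success} if this
pair is matched.

\subsection{Analysis}

The offsets $p^{e,g}-q$ do not depend on $z$. They have exactly the
distributions used to define the critical index.

\begin{lemma}\label{lem:offsets}
Fix $x$, a pair $e$ and $g\in[M]$. Let $v=p^{e,g}-q$ and
$J=\{j:t_j\ne0\}$. The pairs $(v_j,\mathbf 1[j\in J])$ are independent. If
$e$ is matched, then $v\sim\nu_i^d$ and $\Prob[j\in J\mid v_j]\le\gamma$.
Otherwise, $v\sim\nu_{i+1}^d$.
\end{lemma}
\begin{proof}
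Different coordinates use independent randomness. Let $e=(u,y)$. Given
$t_j=0$, we have $v_j\sim\lambda$. Given $t_j\notin\{0,u\}$, we have
$v_j\sim U_s$. Given $t_j=u$, we have
\[
 v_j=(s+m_i)\sigma_j(y)-s\,\sigma_j(x_u).
\]
If $y=x_u$, this has law $U_{m_i}$. Then $v_j$ has law $\kappa$ given
$j\in J$, and its overall law is $(1-\theta)\lambda+\theta\kappa=\nu_i$.
The bound on $\Prob[j\in J\mid v_j]$ is \eqref{eq:hide}.

If $y\ne x_u$, the two signs are independent, and the law given $t_j=u$ is
$\frac12U_{m_i}+\frac12U_{m_{i+1}}$. The overall law is then
$\nu_i+\frac\theta{2B}(U_{m_{i+1}}-U_{m_i})$, which is $\nu_{i+1}$ by
\eqref{eq:nu}.
\end{proof}

\begin{lemma}\label{lem:success}
On the input $(x,Y^+)$, the protocol succeeds with probability at least
$1/(12k)$. On the input $(x,Y)$, it succeeds with probability at most
$1/(48k)$.
\end{lemma}
\begin{proof}
Success requires a matched pair in Bob's set. The set $Y$ contains one with
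probability at most $\rho B=K/A\le1/(48k)$, which proves the second claim.

Now let Bob's set be $Y^+$. Call an outcome \emph{good} if $P$ is valid,
its total weight $W$ is positive, and the matched clouds have weight at
least $W/3$.

Consider first an ideal experiment, in which $q$ is uniform in $\Gamma$
and $z=q-\xi$. Here $(\omega,q)$ is independent of $x$, $Y$, $u^*$, the
types, the signs and the noise. Condition on a value of $(\omega,q)$ for
which $i$ is critical. We bound the probabilities of four bad events.
\begin{enumerate}[label=(\roman*)]
\item \emph{Too many points.} As $K\ge4$, Chebyshev's inequality gives
$\Prob[|Y^+|>5K]\le K/(4K-1)^2<0.02$. If $|Y^+|\le5K$, there are at most
$5KM+1\le0.805n+1\le n$ points.

\item \emph{At most $n$ points, two of which coincide.} Two given points
agree in a coordinate with probability at most
$\theta+(1-\theta)/2\le3/4$, independently over the coordinates. By
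\eqref{eq:params}, this event has probability at most $n^2(3/4)^d<0.01$.

\item \emph{The unmatched clouds have weight more than $M\tau_i/4$.} All
the unmatched pairs of $Y^+$ are in $Y$. By Lemma~\ref{lem:offsets}, the
expected weight of their clouds is at most $KM\tau_{i+1}=M\tau_i/1000$. So
this event has probability at most $0.004$.

\item \emph{The cloud of $(u^*,x_{u^*})$ has weight less than
$M\tau_i/4$.} Fix $x$ and $u^*$, and let $f(v)=w(q,q+v)$. The $M$ offsets
of this cloud have the same restriction $v_J$ to $J$. Given $(J,v_J)$, they
are independent and identically distributed. Since
$\varphi_i\ge\tau_i\ge1/(2n)$, Lemmas~\ref{lem:offsets}
and~\ref{lem:freeze} show that $\Ex[f(v)\mid J,v_J]\ge\tau_i/2$, except
with probability $7\gamma\ln2n=0.1$. When this holds, the weight of the
cloud is a sum of independent variables in $[0,1]$, with mean at least
$M\tau_i/2\ge40$. By Chebyshev's inequality, it is below half of its mean
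with probability at most $4/40$. So this event has probability at most
$0.2$.
\end{enumerate}
These probabilities add up to less than $1/3$. If none of the events
occurs, the outcome is good, because the weight of $z$ is at most
$1\le M\tau_i/4$. By Lemma~\ref{lem:critical}, the outcome of the ideal
experiment is good with probability at least $0.6/k$.

Given all the other random objects, $z$ is uniform in $\Gamma$ in the real
experiment, and uniform in $\Gamma-\xi$ in the ideal one. As $s\le c$, the
two experiments are within total variation distance $ds/L\le0.05/k$. In
the real experiment the seed is independent of $(P,q)$, so the guarantee of
Definition~\ref{def:obl}(iii) fails with probability at most
$1/n\le0.05/k$. Thus, with probability at least $0.5/k$, the outcome is
good and the guarantee holds. In this case a point of a matched cloud is
reported with probability at least $1/6$.
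\end{proof}

\subsection{The lower bounds}

\begin{theorem}\label{thm:lower}
Let $c\ge1$ and $2\le d\le n$. Consider an oblivious \FANN{}
data-structure for $\ell_\infty^d$, with branching at most $a$ and cost at
most $b$, where $a,b\ge\log_2n$.
\begin{enumerate}[label=(\Alph*)]
\item For $k=\lfloor\log_3c\rfloor+1$,
\[
 b=\Omega\bigl(n^{1/k}/k^2\bigr)\qquad\text{or}\qquad
 a=\Omega\bigl(d^{1/k}/(k\log n)^2\bigr).
\]
\item For $k=\lfloor(c+1)/2\rfloor$, and even in the promise version,
\[
 b=\Omega\bigl(n^{1/k}/k^2\bigr)\qquad\text{or}\qquad
 a\ge d/\bigl(O(\log n)\bigr)^{k+1}.
\]
\end{enumerate}
The hidden constants are absolute. The bounds hold even if all coordinates
are integers of absolute value $O(kdc)$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:success}, one can fix the public randomness so that the
probabilities of success on $(x,Y^+)$ and on $(x,Y)$ differ by at least
$1/(16k)$. Success is a function of the transcript. When Bob's input is
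fixed, there are at most $2^a\cdot2(n+1)=2^{O(a)}$ transcripts. When
Alice's input is fixed, there are at most $2^b(AB+1)=2^{O(b)}$. By
Lemma~\ref{lem:plant},
\[
 \frac1{16k}\le O\Bigl(\sqrt{a/B}+\sqrt{b/K}\Bigr).
\]
Hence $a=\Omega(B/k^2)$ or $b=\Omega(K/k^2)$. Substituting the values of
$B$ and $K$ gives the two claims.
\end{proof}

\begin{corollary}\label{cor:cell}
Let $c\ge3$ be a constant, and let $d\le n^{1/(c+1)}$. Consider points of
$\ell_\infty^d$ whose coordinates have $O(\log n)$ bits, and a memory of
$2^{\log^{O(1)}n}$ cells with $\Theta(d\log n)$ bits each. Oblivious
\FANN{} requires $d/\log^{O(1)}n$ probes, even in the promise version. On
the other hand, $O(\log n)$ probes suffice to sample uniformly from a
data-dependent set $S$ with $N(q,1)\subseteq S\subseteq N(q,3)$.
\end{corollary}
\begin{proof}
With $t$ probes, the branching is $t\log^{O(1)}n$ and the cost is
$O(td\log n)$. Apply Theorem~\ref{thm:lower}(B), where
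$n^{1/k}\ge n^{2/(c+1)}\ge d^2$. The upper bound is
Lemma~\ref{lem:median}, as a node takes $O(1)$ probes.
\end{proof}

\begin{remark}
The query time in \cite[Lemma~4.3]{HM19} holds in expectation. Our bounds
apply to such guarantees too, at the loss of another factor of $O(k)$.
Indeed, abort the query after $24k$ times the bound on its expected number
of probes. The probability of success on $(x,Y^+)$ is still at least
$1/(24k)$, and the proof goes through.
\end{remark}

\begin{remark}
There is a separation for polynomial space as well. Take
$d=2^{\sqrt{\log n}}$ and $c=\Theta(\log\log d)$. Indyk's decision tree
for \ANN{} has polynomial size and query time $\tO(d)$. By
Theorem~\ref{thm:lower}(A), a decision tree of polynomial size for
oblivious \FANN{} has cost $n^{\Omega(1/\log\log\log n)}=d^{\omega(1)}$.
\end{remark}

\section{Data-structure: A random radius for every point}\label{sec:upper}

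We now show that both exponents in Theorem~\ref{thm:lower} are attained.
The idea is to let the probability of being eligible drop by exactly
$\Lambda=n^{1/k}$ at each step of the ladder. Nested samples of this kind
are familiar from distance oracles \cite{TZ05} and from kernel density
estimation \cite{CKNS20}. Below, ``with high probability'' means with
probability $1-n^{-C}$, for a constant $C$ as large as we like.

\subsection{The neighborhood}

The seed gives each point $p$ of the space an independent \emph{level}
$h(p)\in\{0,\ldots,k-1\}$, with $\Prob[h(p)\ge i]=\Lambda^{-i}$. Only the
levels of the points of $P$ are actually drawn and stored. Set $w(q,p)=1$
if $\dist(q,p)\le m_{h(p)}$, and $w(q,p)=0$ otherwise. This satisfies (i)
and (ii) of Definition~\ref{def:obl}.

Let $P_i=\{p\in P:h(p)\ge i\}$. For a query $q$, let
$S=\{p\in P:w(q,p)=1\}$, and define the sets of \emph{candidates}
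\[
 C_i=P_i\cap\ball(q,m_{i+1})\quad(0\le i\le k-2),
 \qquad C_{k-1}=P_{k-1}.
\]

\begin{lemma}\label{lem:cand}
Fix $q$, and a set $X\subseteq P$ that does not depend on the levels. With
high probability,
$\sum_i|C_i\cap X|=O\bigl(k\Lambda(|S\cap X|+\log n)\bigr)$.
\end{lemma}
\begin{proof}
Let $i\le k-2$, and condition on $P_i$. Each point of $C_i\cap X$ is in
$P_{i+1}$ independently with probability $1/\Lambda$, and if so it is in
$S$. By Chernoff's inequality, either $|C_i\cap X|=O(\Lambda\log n)$, or
with high probability $|S\cap X|\ge|C_i\cap X|/(2\Lambda)$. Finally,
$\Ex|P_{k-1}|\le\Lambda$, so $|C_{k-1}|=O(\Lambda+\log n)$ with high
probability.
\end{proof}

\subsection{Matching bounds in $\ell_\infty$}

\textbf{Preprocessing.}
In case (A), for each $i\le k-2$, build the data-structure of
Lemma~\ref{lem:median} for $P_i$ with radius $m_i$. In case (B), build a
single tree for $P$ with radius $1$, and store with each pivot $z$ the
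arrays $P_i\cap\ball(z,m_i+1)$, for $i\le k-2$. In both cases, also store
$P_{k-1}$ in an array.

\medskip\noindent\textbf{Query processing.}
Searching the trees locates arrays $T_0,\ldots,T_{k-2}$, and we set
$T_{k-1}=P_{k-1}$. A \emph{trial} picks a uniformly random pair $(i,p)$
with $p\in T_i$. It reports $p$ and stops if $h(p)=i$ and
$\|q-p\|_\infty\le m_i$. After $O(k\Lambda\log^2n)$ failed trials, the
query reports nothing.

\begin{theorem}\label{thm:upper}
Let $c\ge1$ be a constant. There is an oblivious \FANN{} data-structure
for $\ell_\infty^d$ with space $n^{O(\log d)}$, query time
$O(dn^{1/k}\log^2n)$ and branching $O(\log n\log d)$, where
$k=\lfloor\log_3c\rfloor+1$. For the promise version, the same holds with
$k=\lfloor(c+1)/2\rfloor$. A reported point is exactly uniform in $S$.
\end{theorem}
\begin{proof}
We first check that $P_i\cap\ball(q,m_i)\subseteq T_i\subseteq C_i$ for
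all $i$. This is clear for $i=k-1$. For smaller $i$, in case (A) it is
Lemma~\ref{lem:median}, since $m_{i+1}=3m_i$. In case (B), the promise
implies that the search finds a pivot within distance $1$ of $q$. The
inclusions then follow from the triangle inequality, since
$m_{i+1}=m_i+2$.

Thus each point $p\in S$ has exactly one accepting pair, namely
$(h(p),p)$, and other points have none. So the output is uniform in $S$.
If $S\ne\emptyset$ and the bound of Lemma~\ref{lem:cand} holds for $X=P$,
then a trial succeeds with probability
$|S|/\sum_i|T_i|=\Omega(1/(k\Lambda\log n))$. Hence some trial succeeds
with high probability. Each trial takes $O(d)$ time.

Once the seed and the coins are fixed, the addresses are determined by the
nodes where the searches stop and by the number of trials. There are
$n^{O(\log d)}$ possibilities, which bounds the branching.
\end{proof}

\begin{remark}
For fixed coins, this query algorithm is a decision tree of size
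$n^{O(\log d)}$. Let $c$ be constant, let
$(\log n)^{\omega(1)}\le d\le n^{o(1)}$, and let the coordinates have
$O(\log n)$ bits. By Theorems~\ref{thm:lower} and~\ref{thm:upper}, the
optimal cost is $n^{1/k\pm o(1)}$ in both versions. This holds for decision
trees of quasi-polynomial size, and more generally for polylogarithmic
branching. For unrestricted cell-probe data-structures,
Corollary~\ref{cor:cell} gives a polynomial gap, but we do not determine
its exponent.
\end{remark}

\subsection{General metric spaces}

The same neighborhood can be sampled using \ANN{} as a black box. We list
the points of $S$ in a random part of $P$ and then use rejection, as done
for \LSH{} in \cite{APS20}.

\begin{lemma}\label{lem:general}
Assume that $\mathcal M$ has, for every radius, a $c_0$-\ANN{}
data-structure with space $\mathcal S(n)$ and query time $\mathcal Q(n)$.
Here $\mathcal S(n)/n$ and $\mathcal Q(n)$ are non-decreasing, and a
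distance can be computed in time $\mathcal Q(n)$. Then, for every constant
$k\ge1$, there is an oblivious \FANN{} data-structure with $c=c_0^{k-1}$,
space $\tO(\mathcal S(n))$ and query time $\tO(n^{1/k}\mathcal Q(n))$.
\end{lemma}
\begin{proof}
Use the radii $m_i=c_0^i$. Give each point of $P$ an independent random
string of $H=\lceil\log_2n\rceil$ bits. For each prefix $u$, let $X_u$ be
the set of points whose string starts with $u$. The prefixes form a binary
tree, and with high probability each leaf has $O(\log n)$ points. For each
$u$ and each $i\le k-2$, build an \ANN{} data-structure for $X_u\cap P_i$
with radius $m_i$, amplified to succeed with high probability. Mark $u$ if
$X_u\cap P_{k-1}\ne\emptyset$. The total space is $\tO(\mathcal S(n))$.

To list $S\cap X_u$, traverse the subtree of $u$. Expand a node only if it
is marked, or if for some $i$ its $i$th data-structure returns a point
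within distance $m_{i+1}$ of $q$. At a leaf, test all the points. Every
node containing a point of $S$ is expanded, and every expanded node
contains a candidate. By Lemma~\ref{lem:cand}, applied to all the $O(n)$
sets $X_u$, the listing takes time
$\tO\bigl(\Lambda\mathcal Q(n)(1+|S\cap X_u|)\bigr)$.

Let $\mu_j=2^{-j}|S|$. By Chernoff's inequality, there is an integer
$\Delta=\Theta(\log n)$ such that, with high probability,
\[
 \mu_j/2-\Delta\le|S\cap X_u|\le2\mu_j+\Delta
\]
for every $j$ and every prefix $u$ of length $j$. The query lists
$S\cap X_u$ for $u=0^j$, for $j=H,H-1,\ldots$, until the list has at least
$9\Delta$ points or $j=0$. At that moment $\mu_j\le40\Delta$, because
either $j=H$ or the previous list was short. So every node of depth at
least $j$ has at most $81\Delta$ points of $S$.

If $j=0$, all of $S$ has been listed, and we sample from it. Otherwise
$\mu_j\ge4\Delta$. Pick a uniformly random prefix $u$ of length $j$ and a
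uniformly random $g\in[81\Delta]$. List $S\cap X_u$, and report its $g$th
point if there is one. Every point of $S$ is reported with the same
probability $2^{-j}/(81\Delta)$, and some point is reported with
probability at least $4/81$. Hence $O(\log n)$ repetitions suffice. In the
unlikely event that the time bound is exceeded, the query is aborted.
\end{proof}

\begin{thebibliography}{AHMPS22}

\bibitem[ACP08]{ACP08}
A.~Andoni, D.~Croitoru, and M.~P\u{a}tra\c{s}cu.
Hardness of nearest neighbor under L-infinity. In \emph{FOCS}, 2008.

\bibitem[AHKO26]{AHKO26}
A.~Andoni, T.~Haris, E.~Kelman, and K.~Onak.
Efficient algorithms for adversarially robust approximate nearest neighbor
search. arXiv:2601.00272, 2026.

\bibitem[AHMPS22]{AHMPS22}
M.~Aum\"uller, S.~Har-Peled, S.~Mahabadi, R.~Pagh, and F.~Silvestri.
Sampling a near neighbor in high dimensions -- who is the fairest of them
all? \emph{ACM Trans. Database Syst.}, 2022. arXiv:2101.10905.

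\bibitem[AIP06]{AIP06}
A.~Andoni, P.~Indyk, and M.~P\u{a}tra\c{s}cu.
On the optimality of the dimensionality reduction method.
In \emph{FOCS}, 2006.

\bibitem[AP19]{AP19}
P.~Afshani and J.~M. Phillips.
Independent range sampling, revisited again.
In \emph{SoCG}, 2019. arXiv:1903.08014.

\bibitem[APS20]{APS20}
M.~Aum\"uller, R.~Pagh, and F.~Silvestri.
Fair near neighbor search: Independent range sampling in high dimensions.
In \emph{PODS}, 2020. arXiv:1906.01859.

\bibitem[BJKS04]{BJKS04}
Z.~Bar-Yossef, T.~S. Jayram, R.~Kumar, and D.~Sivakumar.
An information statistics approach to data stream and communication
complexity. \emph{J. Comput. Syst. Sci.}, 68(4), 2004.

\bibitem[BK18]{BK18}
M.~Braverman and Y.~K. Ko.
Semi-direct sum theorem and nearest neighbor under $\ell_\infty$.
In \emph{APPROX/RANDOM}, 2018.

\bibitem[CKNS20]{CKNS20}
M.~Charikar, M.~Kapralov, N.~Nouri, and P.~Siminelakis.
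Kernel density estimation through density constrained near neighbor
search. In \emph{FOCS}, 2020.

\bibitem[HM19]{HM19}
S.~Har-Peled and S.~Mahabadi.
Near neighbor: Who is the fairest of them all?
In \emph{NeurIPS}, 2019. arXiv:1906.02640.

\bibitem[IM98]{IM98}
P.~Indyk and R.~Motwani.
Approximate nearest neighbors: Towards removing the curse of
dimensionality. In \emph{STOC}, 1998.

\bibitem[Ind01]{Ind01}
P.~Indyk.
On approximate nearest neighbors under $\ell_\infty$ norm.
\emph{J. Comput. Syst. Sci.}, 63(4), 2001.

\bibitem[KS20]{KS20}
Y.~K. Ko and M.~J. Song.
Hardness of approximate nearest neighbor search under L-infinity.
arXiv:2011.06135, 2020.

\bibitem[Luc59]{Luc59}
R.~D. Luce. \emph{Individual Choice Behavior}. Wiley, 1959.

\bibitem[MNSW98]{MNSW98}
P.~B. Miltersen, N.~Nisan, S.~Safra, and A.~Wigderson.
On data structures and asymmetric communication complexity.
\emph{J. Comput. Syst. Sci.}, 57(1), 1998.

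\bibitem[P\u{a}t11]{Pat11}
M.~P\u{a}tra\c{s}cu.
Unifying the landscape of cell-probe lower bounds.
\emph{SIAM J. Comput.}, 40(3), 2011.

\bibitem[TZ05]{TZ05}
M.~Thorup and U.~Zwick.
Approximate distance oracles. \emph{J. ACM}, 52(1), 2005.

\end{thebibliography}
\end{document}
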